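# An Asymptotically Optimal Bifactor Approximation for the Facility Location Problem with Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the metric facility location problem with a monotone submodular penalty function given by a value oracle. We ask what factor on the opening cost is needed to obtain a factor $1+\varepsilon$ on the connection and penalty costs. With linear penalties, greedy augmentation gives $L+O(1)$, where $L=\ln(1/\varepsilon)$. With submodular penalties, we show that the answer is $\frac12(L-\ln L)^2\pm O(L)$ as $\varepsilon\to0$. We also determine the exact trade-off between the opening and penalty factors when a connection factor of 14 is allowed. This yields a Lagrangian multiplier preserving algorithm whose penalty factor, 2, is best possible, and the tight approximation ratio $4/3$ on ultrametrics. The algorithms are deterministic and run in polynomial time for fixed parameters. The lower bounds hold for all algorithms that make polynomially many oracle queries, and need no complexity assumption.

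**Keywords** Facility location problem · Bifactor approximation · Submodular function · Oracle lower bound

## 1 Introduction

In the *metric uncapacitated facility location problem* (UFLP), one opens facilities and connects every client to one of them, at minimum total opening and connection cost. Much of the progress on this problem has come from *bifactor* guarantees. These bound the cost of the output by $\gamma_fF^*+\gamma_cC^*$ for every solution with opening cost $F^*$ and connection cost $C^*$. The ratios 1.52, 1.50 and 1.488 were all obtained in this way [1, 15, 18]. Algorithms with $\gamma_f=1$ are called *Lagrangian multiplier preserving* (LMP).

The trade-off between the two factors is now known. Building on work of OpenAI [19], Hajiaghayi et al. [11] attain $\gamma_c=1+2e^{-\gamma_f}$ for $\gamma_f\ge1$, even against fractional solutions. This matches the hardness results of [10, 13]. The two factors are equal at $\alpha_*=1.463\ldots$.

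Charikar et al. [4] allowed each client to be rejected for its own penalty. Such *linear* penalties change little. The algorithm of [4] has factor 1 on both the opening and the penalty cost. The *greedy augmentation* procedure of [2, 10] also still applies [23]. Call the sum of the connection and penalty costs the *service cost*. From a solution with opening cost $F_0$ and service cost $Q_0$, greedy augmentation reaches a total cost of at most

$$Q^*+F_0+F^*+F^*\ln(1+Q_0/F^*) \tag{1.1}$$

for every solution with opening cost $F^*>0$ and service cost $Q^*$. Together with cost scaling, this gives factor $1+\varepsilon$ on the service cost with factor $\ln(1/\varepsilon)+O(1)$ on the opening cost.

Our subject is the *facility location problem with submodular penalties* (FLPSP) of Hayrapetyan et al. [12]. Here rejecting a set $X$ of clients costs $h(X)$, where $h$ is nondecreasing, $h(\emptyset)=0$, and

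$$h(X\cup Y)+h(X\cap Y)\le h(X)+h(Y)\quad\text{for all }X,Y.$$

They turned any LP-based $\gamma$-approximation for the UFLP into a $(1+\gamma)$-approximation for the FLPSP, and Chudak and Nagano [6] gave a faster version. Du et al. [8] gave a primal-dual 3-approximation. They asked whether greedy augmentation admits a bound in terms of an initial and an arbitrary solution, as in (1.1). Li et al. later obtained the ratio 2.375 by combining the primal-dual method with augmentation [16], and the ratio 2 by LP rounding [17]. We are not aware of an earlier lower bound that separates the FLPSP from the UFLP.

We show that the two problems have different trade-offs. Call an algorithm a $(\gamma_f,\gamma_c,\gamma_p)$-*approximation* if its expected cost is at most $\gamma_fF^*+\gamma_cC^*+\gamma_pP^*$ for every solution with opening, connection and penalty costs $F^*,C^*,P^*$. In the following, optimality refers to algorithms that evaluate $h$ polynomially many times. They may be randomized and may use unlimited computation.

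1. Let $L=\ln(1/\varepsilon)\ge2$. The best opening factor of a $(\gamma_f,1+\varepsilon,1+\varepsilon)$-approximation is
$$\tfrac12(L-\ln L)^2\pm O(L)$$
(Theorems 3.1 and 4.1). So the excess service cost decays like $e^{-(1+o(1))\sqrt{2\gamma_f}}$ instead of $e^{-\gamma_f}$. It follows that no augmentation procedure with polynomially many queries satisfies (1.1), even up to constant factors on its last three terms (Corollary 4.1).

2. For $1<p\le2$ put
$$g(p)=\max_{k=0,1,2,\dots}\big\{p(1+k/2)-(p-1)2^k\big\}. \tag{1.2}$$
For rational $p$ there is a $(g(p),7p,p)$-approximation, and $g(p)$ cannot be lowered for any finite connection factor (Theorems 3.2 and 4.2). Since $g(2)=1$, an LMP algorithm exists. The least penalty factor of such an algorithm is 2.

3. On ultrametrics the connection factor $7p$ drops to $p$, and the best approximation ratio is exactly $4/3$. With linear penalties this case is solvable in polynomial time [21].

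Both algorithms reject the clients that the LP serves to an extent below a random threshold $s$, as in [17]. The first then runs the rounding of Chudak and Shmoys [7], scaled as in Byrka and Aardal [1], at a rate that depends on $s$. The second uses bundles and a nearest-neighbor forest as in [3, 5]. Its new feature is that the threshold itself selects the facility inside each bundle.

The lower bounds hide a good solution inside the penalty function, following Goel et al. [9], Svitkina and Fleischer [20] and Vondrák [22]. One of them uses the distances of Guha and Khuller [10]. The squared logarithm comes from stacking many classes of clients, each served with a different probability.

Section 2 describes the algorithms and Sect. 3 analyzes them. Section 4 proves the lower bounds, and Sect. 5 discusses what remains open.

## 2 The Rounding Algorithms

An instance has a set $F$ of facilities with opening costs $f_i\ge0$, a set $D$ of clients, a metric $c$ on $F\cup D$, and a value oracle for $h$. Points may share a location. We write $c(j,S)=\min_{i\in S}c_{ij}$, with $c(j,\emptyset)=\infty$. For rational target factors $\gamma_f,\gamma_c,\gamma_p$ we use the weighted relaxation

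$$
\begin{aligned}
\min\ &\gamma_f\sum_i f_iy_i+\gamma_c\sum_{i,j}c_{ij}x_{ij}+\gamma_p\sum_{X\subseteq D}h(X)z_X\\
\text{s.t. }&\sum_i x_{ij}+\sum_{X\ni j}z_X\ge1,\quad \forall j\in D,\\
&0\le x_{ij}\le y_i,\quad z_X\ge0,\quad\forall i\in F,\ j\in D,\ X\subseteq D.
\end{aligned}\tag{2.1}
$$

It can be solved in polynomial time by the ellipsoid method [12]. Its value is at most $\gamma_fF^*+\gamma_cC^*+\gamma_pP^*$ for every solution. It therefore suffices to round it with an expected loss of $\gamma_f$, $\gamma_c$ and $\gamma_p$ on the three unweighted costs.

Given an optimal $(x,y,z)$, let $B(j,u)$ be the set of facilities within distance $u$ of $j$, and put

$$\sigma_j=\min\Big\{1,\sum_ix_{ij}\Big\},\qquad C_j=\sum_ic_{ij}x_{ij},\qquad r_j(s)=\min\{u: y(B(j,u))\ge s\}.$$

The cheapest way to collect mass $\sigma_j$ is to take the nearest mass. Hence

$$C_j\ \ge\ \int_0^{\sigma_j}r_j(s)\,ds\ =\ \int_0^\infty\big(\sigma_j-y(B(j,u))\big)_+\,du. \tag{2.2}$$

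Both algorithms begin with the same phase. Put $s_0=1-1/\gamma_p$.

**Phase 1: Rejecting clients.** Solve (2.1). Draw $s$ uniformly from $(s_0,1]$, so that its density is $\gamma_p$. Let $D_s=\{j:\sigma_j\ge s\}$ and reject all other clients. If $D_s=\emptyset$, open nothing and stop. Otherwise $y(F)\ge s$.

The second phase opens a set $S$ of facilities. Each client of $D_s$ is then connected to its nearest facility in $S$.

For the first algorithm, put $A=3e^3$ and define $v(s)$ and $\lambda(s)$ on $[s_0,1]$ by

$$v(s)e^{v(s)}=As/s_0,\qquad \lambda(s)=v(s)/s. \tag{2.3}$$

The function $v$ is increasing and $v(s_0)=3$.

**Algorithm 2.1** (Small service cost)

Run Phase 1.

**Phase 2: Opening facilities.**

1. Set $\lambda=\lceil\lambda(s)\rceil$ and $Y=\lambda y$. Split facilities into co-located pieces so that, for every $j\in D_s$, a nearest unit of $Y$-mass is a set $N_j$ of whole pieces. One cut per client suffices.
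2. Scan $D_s$ in nondecreasing order of $r_j(1/\lambda)$. Select $N_j$ if it is disjoint from all sets selected earlier.
3. In each selected set, open exactly one piece, choosing $i$ with probability $Y_i$. Open each remaining piece $i$ with probability $\min\{1,Y_i\}$. All these choices are independent.

For the second algorithm, let $\tau=2$ in general and $\tau=1$ if $c$ is an ultrametric. In both cases $c_{ab}\le\tau\max\{c_{ai},c_{ib}\}$ for all points $a,b,i$.

**Algorithm 2.2** (Small opening cost)

Run Phase 1.

**Phase 2: Opening facilities.**

1. Let $k\ge0$ be the integer with $s\in I_k:=(2^{-k-1},2^{-k}]\cap(s_0,1]$, and set $Y=2^ky$. Let $t$ be the image of $s$ under the increasing affine map from $I_k$ onto $(1/2,1]$.
2. Put $R_j=r_j(2^{-k-1})$. Scan *all* clients in nondecreasing order of $R_j$. Make $j$ a *center* if $c_{jq}>\tau R_j$ for every earlier center $q$.
3. For each center $q$, let $n(q)$ be its nearest other center and let $\Delta_q=c_{q\,n(q)}$. Break ties by a fixed order on unordered pairs. If $q$ is the only center, put $\Delta_q=\infty$. Color the centers with two colors so that $q$ and $n(q)$ always differ, and choose one color uniformly at random.
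4. Define the *bundle* $B_q=\{i\in F:\tau c_{iq}<\Delta_q\}$ and put $m_q=\min\{1,Y(B_q)\}$. Order $B_q$ by distance from $q$. The facility *at position* $a$ is the first one at which the cumulative $Y$-mass reaches $a$.
5. For each center $q$, do the following.
   - If $t\le m_q$, open the facility of $B_q$ at position $2t-m_q$.
   - If $t>m_q$ and $q$ has the chosen color, open the facility of $B_q$ at position $t-m_q$.

The coloring in Step 3 exists because the pairs $\{q,n(q)\}$ form a forest: the largest pair on a cycle would be chosen by neither of its ends. All ties are broken in a fixed way, so the centers and bundles depend on $s$ only through $k$.

## 3 Analysis

We begin with the penalty, which is the same for both algorithms. This bound is standard (cf. [17]).

**Lemma 3.1** *The expected penalty is at most $\gamma_p\sum_Xh(X)z_X$.*

*Proof* Order the clients by nondecreasing $\sigma_j$, and let $\pi_j\ge0$ be the increase of $h$ when $j$ is added to its predecessors. By submodularity $\pi(X)\le h(X)$ for all $X$, with equality for prefixes. Each set $D\setminus D_s$ is a prefix. Hence

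$$\mathbb E\,h(D\setminus D_s)\le\gamma_p\sum_j\pi_j(1-\sigma_j)\le\gamma_p\sum_j\pi_j\sum_{X\ni j}z_X\le\gamma_p\sum_Xh(X)z_X.\qquad\square$$

The next two lemmas concern Algorithm 2.1. The first is the estimate of [1, 7], in a form that lets the clients have different masses.

**Lemma 3.2** *Fix $s$ in Algorithm 2.1. The expected opening cost is at most $\lambda\sum_if_iy_i$, and every $j\in D_s$ satisfies*

$$\mathbb E\,c(j,S)\le(1+2e^{-\lambda\sigma_j})\,C_j/\sigma_j.$$

*Proof* Each piece $i$ opens with probability at most $Y_i$, which gives the first claim.

Put $R=r_j(1/\lambda)$ and $m=\lambda\sigma_j$. Then $m\ge v(s)\ge3$. Let $M(u)=\min\{m,Y(B(j,u))\}$, so that $M(u)<1$ exactly when $u<R$.

The set $N_j$ meets a selected set of radius at most $R$, so $c(j,S)\le3R$ always. By independence and $1-a\le e^{-a}$, we have $\Pr[c(j,S)>u]\le e^{-M(u)}$. Therefore

$$\mathbb E\,c(j,S)\le\int_0^{3R}e^{-M(u)}du\le\int_0^\infty\Big(e^{-M(u)}-e^{-m}+3e^{-m}\mathbf 1[M(u)<1]\Big)du.$$

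We claim that for $0\le a\le m$,

$$e^{-a}-e^{-m}+3e^{-m}\mathbf 1[a<1]\le(1+2e^{-m})(1-a/m). \tag{3.1}$$

For $a\ge1$, convexity gives $e^{-a}-e^{-m}\le(1-e^{-m})(1-a/m)$. For $a<1$, it suffices to compare the convex function $e^{-a}+2e^{-m}$ with the right side at $a=0$ and $a=1$. At $0$ they are equal. At $1$ the inequality reads $(1+2e^{-m})/m\le1-1/e$, which holds for $m\ge3$.

Finally, $1-M(u)/m=(\sigma_j-y(B(j,u)))_+/\sigma_j$. The lemma follows from (3.1) and (2.2). □

**Lemma 3.3** *Let $V=v(1)$. For every $\sigma\in[s_0,1]$,*

$$\int_{s_0}^{\sigma}e^{-\lambda(s)\sigma}ds\le\frac{s_0}2,\qquad\text{and}\qquad\int_{s_0}^1\lambda(s)\,ds=\frac{V^2}2+V-\frac{15}2.$$

*Proof* From (2.3) we get $ds/s=(1+1/v)\,dv$. Hence $\lambda(s)\,ds=(1+v)\,dv$, which gives the second statement.

We also have $\lambda(s)=Ae^{-v(s)}/s_0$. So $\lambda(s)$ is decreasing, and $ds=-(1+v)\lambda(s)^{-2}\,d\lambda(s)$. The factor $(1+v(s))\lambda(s)^{-2}$ increases with $s$. Using $\lambda(\sigma)\sigma=v(\sigma)$, we obtain

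$$\int_{s_0}^\sigma e^{-\lambda(s)\sigma}ds\le\frac{1+v(\sigma)}{\lambda(\sigma)^2}\int_{\lambda(\sigma)}^\infty e^{-a\sigma}da=\frac{1+v(\sigma)}{v(\sigma)}\cdot\frac{e^{-v(\sigma)}}{\lambda(\sigma)}\le\frac{4s_0}{3A}\le\frac{s_0}2.\qquad\square$$

We turn to Algorithm 2.2. Scaling $y$ by $1/s$ would make it feasible for $D_s$. The next two lemmas show that on average it is enough to pay for the largest power of two not exceeding $1/s$.

**Lemma 3.4** *In Algorithm 2.2 the bundles are disjoint, and $m_q\ge1/2$ for every center $q$. Conditioned on $s\in I_k$, facility $i$ opens with probability at most $2^ky_i$.*

*Proof* If $i\in B_q\cap B_{q'}$ for distinct centers, then

$$c_{qq'}\le\tau\max\{c_{iq},c_{iq'}\}<\max\{\Delta_q,\Delta_{q'}\}\le c_{qq'},$$

which is impossible. By Step 2, $c_{qq'}>\tau\max\{R_q,R_{q'}\}$. Hence $B(q,R_q)\subseteq B_q$ and $m_q\ge1/2$.

Given $s\in I_k$, the variable $t$ has density 2 on $(1/2,1]$. The first rule of Step 5 therefore selects positions with density 1 on $(1-m_q,m_q]$. The second rule is subject to a fair coin, so it selects positions with density 1 on $(0,1-m_q]$. Facility $i$ lies in at most one bundle, where it occupies an interval of positions of length at most $Y_i$. Stopping in Phase 1 can only lower the probability. □

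**Lemma 3.5** *Fix $s$ in Algorithm 2.2 and let $j\in D_s$. Then $\mathbb E\,c(j,S)\le7r_j(s)$. On an ultrametric, $c(j,S)\le r_j(s)$.*

*Proof* The inequality $t\le2^ks$ holds at both ends of $I_k$, and hence throughout. So with $R=r_j(s)$ we have $Y(B(j,R))\ge t$ and $R_j\le R$. By Step 2 there is a center $q$, possibly $j$ itself, with $c_{jq}\le\tau R$ and $R_q\le R$.

First let $\tau=2$. Then $Y(B(q,3R))\ge t$. There are two possibilities.

Case 1. $t\le m_q$. The opened position is $2t-m_q\le t$. This facility is within $3R$ of $q$, and hence within $5R$ of $j$.

Case 2. $t>m_q$. Then $Y(B_q)<t$, so $B(q,3R)\not\subseteq B_q$ and $\Delta_q\le6R$. In particular, $n(q)$ exists. With probability $1/2$, the center $q$ opens the facility at position $t-m_q\le1/2$. It is within $R_q$ of $q$, and hence within $3R$ of $j$. Otherwise $n(q)$ has the chosen color, and it opens a facility of its bundle under one of the two rules. Since $\Delta_{n(q)}\le\Delta_q$, that facility is within $2R+\Delta_q+\Delta_q/2\le11R$ of $j$. The expected distance is at most $7R$.

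On an ultrametric, $B(q,R)=B(j,R)$. In Case 1 the opened facility lies in this ball. In Case 2 we get $\Delta_q\le R$, so the ball contains both $B_q$ and $B_{n(q)}$. □

We can now state the two upper bounds.

**Theorem 3.1** *For every fixed rational $0<\varepsilon\le e^{-2}$, the FLPSP has a deterministic polynomial-time $(\gamma_f,1+\varepsilon,1+\varepsilon)$-approximation with*

$$\gamma_f\le\tfrac12(L-\ln L)^2+O(L),\qquad L=\ln(1/\varepsilon).$$

*Proof* Run Algorithm 2.1 with $\gamma_c=\gamma_p=1+\varepsilon$ and $\gamma_f=\lceil(1+\varepsilon)(V^2/2+V)\rceil$. Lemma 3.1 bounds the penalty. By Lemma 3.3, $\mathbb E\lceil\lambda(s)\rceil\le\gamma_f$, which bounds the opening cost.

A client with $\sigma_j\le s_0$ is always rejected. By Lemmas 3.2 and 3.3, any other client has expected connection cost at most

$$(1+\varepsilon)\frac{C_j}{\sigma_j}\int_{s_0}^{\sigma_j}\big(1+2e^{-\lambda(s)\sigma_j}\big)ds\le(1+\varepsilon)\frac{C_j}{\sigma_j}(\sigma_j-s_0+s_0)=(1+\varepsilon)C_j.$$

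From $Ve^V=A(1+\varepsilon)/\varepsilon$ we get $V=L-\ln L+O(1)$, which gives the bound on $\gamma_f$.

To derandomize, note that $s$ matters only through the set $D_s$ and the integer $\lambda\le\lceil3/s_0\rceil$. Try all such pairs for which $\lambda\sigma_j\ge3$ on $D_s$, and keep the best result. For each pair, fix the choices of Step 3 by conditional expectations. These can be computed because $\Pr[c(j,S)>u]$ is an explicit product. □

**Theorem 3.2** *For every fixed rational $1<p\le2$, the FLPSP has a deterministic polynomial-time $(g(p),7p,p)$-approximation. On ultrametrics it has a $(g(p),p,p)$-approximation. In particular, there is a $(1,14,2)$-approximation in general and a $4/3$-approximation on ultrametrics.*

*Proof* Run Algorithm 2.2 with these factors. Let $K$ satisfy $2^{-K-1}\le s_0<2^{-K}$. By Lemma 3.4, the loss on the opening cost is at most

$$p\sum_{k=0}^K2^k|I_k|=p\Big(\frac K2+1-2^Ks_0\Big)=p\Big(1+\frac K2\Big)-(p-1)2^K\le g(p).$$

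By Lemma 3.5 and (2.2), client $j$ has expected connection cost at most $7p\int_0^{\sigma_j}r_j(s)\,ds\le7pC_j$. On an ultrametric the factor 7 is absent. Lemma 3.1 bounds the penalty.

For each choice of color, the output is a piecewise constant function of $s$ with polynomially many rational breakpoints. So all outputs can be listed and the cheapest returned. Finally, $g(2)=1$ and $g(4/3)=4/3$. □

## 4 Lower Bounds

Throughout this section, an *algorithm* is any randomized procedure that makes at most $2^{o(|F|+|D|)}$ queries to $h$. Its running time is not restricted.

We first show that such an algorithm can be forced to serve or reject whole classes of clients, while the solution it is compared with need not do so. A *gadget* consists of a metric instance $(F,D,f,c)$, a partition of $D$ into classes $D_1,\dots,D_k$, and prices $\pi_\ell\ge0$. Its *value* is

$$Z=\min_{S\subseteq F}\Big\{f(S)+\sum_\ell\min\Big\{\pi_\ell,\sum_{j\in D_\ell}c(j,S)\Big\}\Big\}.$$

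A *plan* is a random pair $(O,U)$ of open facilities $O\subseteq F$ and served clients $U\subseteq D$, such that $\Pr[j\in U]$ has the same value $\sigma_\ell$ for all $j\in D_\ell$.

**Lemma 4.1** *Fix a gadget and a plan. For each $n$, fix a metric space made of $n$ copies of the gadget at mutual distance at least $Z$. If some algorithm is a $(\gamma_f,\gamma_c,\gamma_p)$-approximation on these spaces, then*

$$Z\le\gamma_f\,\mathbb Ef(O)+\gamma_c\,\mathbb E\sum_{j\in U}c(j,O)+\gamma_p\sum_\ell(1-\sigma_\ell)\pi_\ell. \tag{4.1}$$

*Proof* Fix a small rational $\xi>0$, and take $n$ such that $b=\xi n$ is an integer. Draw the plan independently in each copy, and let $H$ be the union of the served sets. For a set $X$ of clients, let $X_\ell$ be its members of class $\ell$ over all copies. Define

$$
\begin{aligned}
h_0(X)&=\sum_\ell\frac{n\pi_\ell}b\min\{b,|X_\ell|\},\\
h_H(X)&=\sum_\ell\frac{n\pi_\ell}b\min\Big\{b,\ |X_\ell\cap H|+\min\{|X_\ell\setminus H|,\ (1-\sigma_\ell+\xi)b\}\Big\}.
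\end{aligned}
$$

Both functions are nondecreasing and submodular, since this property is preserved by sums and by taking the minimum with a constant. Under $h_H$, the drawn solution has penalty at most $n\sum_\ell(1-\sigma_\ell+\xi)\pi_\ell$.

*Under $h_0$, every solution costs at least $(1-k\xi)nZ$.* Let $J$ be the set of classes with at least $b$ rejected clients. The penalty is at least $n\sum_{\ell\in J}\pi_\ell$, and we share this amount equally among the copies. At least $n-kb$ copies have no rejected client in a class outside $J$. Such a copy costs at least $Z$ if it connects a client to another copy. Otherwise it costs at least $Z$ by the definition of $Z$.

*A fixed query rarely distinguishes $h_0$ from $h_H$.* Their $\ell$-th terms differ at $X$ only if

$$|X_\ell\setminus H|>(1-\sigma_\ell+\xi)b\quad\text{and}\quad|X_\ell\cap H|<(\sigma_\ell-\xi)b.$$

Fix $X'\subseteq X_\ell$ of size $\min\{b,|X_\ell|\}$. If both inequalities hold, then $|X'\setminus H|$ exceeds its mean $(1-\sigma_\ell)|X'|$ by more than $\xi b$. This follows from the first inequality when $|X_\ell|\le b$, and from the second otherwise.

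The copies contribute independently to $|X'\setminus H|$. The squares of the ranges of their contributions sum to at most $b|D|$, where $|D|$ refers to one gadget. By Hoeffding's inequality,

$$\Pr[h_H(X)\ne h_0(X)]\le k\exp(-2\xi^3n/|D|).$$

Now fix the coins of the algorithm and run it on $h_0$, counting its rejected set as one more query. These queries do not depend on $H$. By a union bound, with probability $1-o(1)$ the run on $h_H$ is identical and its output has the same cost. So the expected cost of the algorithm on $h_H$ is at least $(1-o(1))(1-k\xi)nZ$.

Compare this with its guarantee against the drawn solution, averaged over the draw. Dividing by $n$, and letting $n\to\infty$ and then $\xi\to0$, gives (4.1). □

Our first gadget has a class for each number of facilities that an algorithm might open.

**Lemma 4.2** *If some algorithm is a $(\gamma_f,1+\varepsilon,1+\varepsilon)$-approximation, then for all $k$ and all $\sigma_1,\dots,\sigma_k\in[0,1)$,*

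$$\gamma_f\ge\sum_{\ell=1}^k\Big(\sigma_\ell-\varepsilon-\frac{\varepsilon}{2(1-\sigma_\ell)^\ell}\Big). \tag{4.2}$$

*Proof* By continuity we may assume that the $\sigma_\ell$ are positive and rational. Take a large $N$ such that every $\sigma_\ell N$ is an integer.

The gadget has $N$ facilities of cost 1. Each client of class $\ell$ is labeled by a set of $\sigma_\ell N$ facilities, and all such labels occur equally often. A client is at distance $\delta$ from the facilities in its label and at distance $3\delta$ from the others. Any two clients, and any two facilities, are at distance $2\delta$. This is a metric.

If $a$ facilities are open, the fraction of clients of class $\ell$ whose label contains none of them is

$$\mu_\ell(a)=\binom{N-a}{\sigma_\ell N}\Big/\binom N{\sigma_\ell N}.$$

It is nonincreasing in $a$, and it tends to $(1-\sigma_\ell)^a$ as $N\to\infty$. Choose $\delta$ and the multiplicities of the labels so that

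$$\delta|D_\ell|=w_\ell:=\frac1{2\mu_\ell(\ell)}\quad\text{for every }\ell,$$

and put $\pi_\ell=w_\ell+1$.

We claim that $Z\ge\sum_\ell\pi_\ell$. Opening nothing costs exactly this amount. With $a\ge1$ open facilities, serving class $\ell$ costs $w_\ell(1+2\mu_\ell(a))$. This is always at least $\pi_\ell-1$, and it is at least $\pi_\ell$ when $\ell\ge a$. So the $a$ facilities save at most $a$, which is what they cost.

The plan opens one uniformly random facility and serves the clients whose label contains it. A client of class $\ell$ is served with probability $\sigma_\ell$. The opening cost is 1 and the connection cost is $\sum_\ell\sigma_\ell w_\ell$. Lemma 4.1 gives

$$\sum_\ell(w_\ell+1)\le\gamma_f+(1+\varepsilon)\sum_\ell(w_\ell+1-\sigma_\ell).$$

Hence $\gamma_f\ge\sum_\ell(\sigma_\ell-\varepsilon-\varepsilon w_\ell)$. Now let $N\to\infty$. □

**Theorem 4.1** *Let $0<\varepsilon\le e^{-2}$ and $L=\ln(1/\varepsilon)$. Every $(\gamma_f,1+\varepsilon,1+\varepsilon)$-approximation for the FLPSP that makes $2^{o(|F|+|D|)}$ value queries has*

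$$\gamma_f\ge\tfrac12(L-\ln L)^2-3L.$$

*This holds even when all opening costs are equal.*

*Proof* Apply Lemma 4.2 with $k=\lfloor1/\varepsilon\rfloor$ and $\sigma_\ell=1-(\varepsilon\ell)^{1/\ell}$. The negative terms of (4.2) total

$$\sum_{\ell\le k}\Big(\varepsilon+\frac1{2\ell}\Big)\le\frac{L+3}2.$$

Since $1-e^{-a}\ge a-a^2/2$ for $a\ge0$, we have $\sigma_\ell\ge(L-\ln\ell)/\ell-L^2/(2\ell^2)$. Keep only the terms with $\ell\ge\lceil L\rceil$. Using $L\ge2$ and $\ln\lceil L\rceil\le\ln L+1/L$, we get

$$\sum_\ell\sigma_\ell\ge\int_{\lceil L\rceil}^{1/\varepsilon}\frac{L-\ln a}a\,da-\frac{L^2}{2(L-1)}\ge\frac12(L-\ln L)^2-1-L.$$

The theorem follows because $1+L+(L+3)/2\le3L$. □

This shows that the question of [8] has no answer of the form (1.1).

**Corollary 4.1** *Let $\kappa$ be any constant. No procedure that makes polynomially many value queries can turn every solution, with opening cost $F_0$ and service cost $Q_0$, into one of expected cost at most*

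$$Q^*+\kappa\big(F_0+F^*+F^*\ln(1+Q_0/F^*)\big)$$

*for all solutions with opening cost $F^*>0$ and service cost $Q^*$.*

*Proof* Let $0<\varepsilon<1$. Run the 3-approximation of [8] with the opening costs divided by $\varepsilon$. In the original costs, its output satisfies $F_0+\varepsilon Q_0\le3F^*+3\varepsilon Q^*$. Moreover,

$$F^*\ln(1+Q_0/F^*)\le F^*\ln(1/\varepsilon)+\varepsilon Q_0.$$

The procedure would therefore reach a cost of at most $\kappa(4+\ln(1/\varepsilon))F^*+(1+3\kappa\varepsilon)Q^*$. For small $\varepsilon$ this contradicts Theorem 4.1, whose proof compares only with solutions that have $F^*>0$. □

Our second gadget is a binary tree. It shows that the powers of two in Algorithm 2.2 are necessary.

**Theorem 4.2** *For any finite $\gamma_c$, every $(\gamma_f,\gamma_c,p)$-approximation for the FLPSP that makes $2^{o(|F|+|D|)}$ value queries satisfies*

$$\gamma_f\ge p(1+k/2)-(p-1)2^k\qquad\text{for all integers }k\ge0.$$

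*This holds even on ultrametrics with equal opening costs. In particular, $\gamma_f=1$ requires $p\ge2$, and the approximation ratio is at least $4/3$.*

*Proof* Take a complete binary tree of depth $k$ and an integer $M>2^k$. Attach a facility of cost 1 to each leaf. For $\ell=0,\dots,k$, attach $M^{2\ell}$ clients of class $\ell$ to each node of depth $\ell$. Two distinct points are at distance $M^{-2d-1}$, where $d$ is the depth of the lowest common ancestor of their nodes. This is an ultrametric. So is a union of copies placed at a common large distance. Put $\pi_0=1$ and $\pi_\ell=2^{\ell-1}$ for $\ell\ge1$.

We claim that $Z\ge2^k$. Rejecting all classes costs $2^k$. Otherwise let $\ell$ be the deepest served class. If some node of depth $\ell$ has no open facility in its subtree, its clients pay at least $M^{2\ell}M^{-2\ell+1}=M$. If every such node has one, the cost is at least $2^\ell+\sum_{\ell'>\ell}\pi_{\ell'}=2^k$.

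The plan opens the facility at a uniformly random leaf and serves the clients on the path from the root to that leaf. Then $\sigma_\ell=2^{-\ell}$, and the connection cost is $(k+1)/M$. Lemma 4.1 gives

$$2^k\le\gamma_f+\gamma_c\frac{k+1}M+p\Big(2^k-1-\frac k2\Big).$$

Now let $M\to\infty$. For $k=1$ the bound reads $\gamma_f+p/2\ge2$, which gives the last two claims. □

## 5 Concluding Remarks

We have shown that submodular penalties change the trade-off of the UFLP at both of its ends. Theorem 4.1 separates the two problems only when $\gamma_f$ is large. For guarantees measured against the LP, the separation holds as soon as $\gamma_f>\alpha_*$.

**Proposition 5.1** *Let $\gamma>\alpha_*$ and $\rho=1+2e^{-\gamma}$. There are an FLPSP instance and a feasible solution of (2.1), with unweighted costs $F_{LP},C_{LP},P_{LP}$, such that every integral solution costs more than $\gamma F_{LP}+\rho(C_{LP}+P_{LP})$.*

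*Proof* Note that $\gamma>\rho$. The function $(1+2e^{-\gamma\sigma})(1-\rho+\rho\sigma)-\rho\sigma$ vanishes at $\sigma=1$, where its derivative is $(\rho-1)(\rho-\gamma)<0$. So there is a rational $\sigma\in(0,1)$ for which $u=1+2e^{-\gamma\sigma}$ satisfies

$$u>\rho(\sigma+(1-\sigma)u). \tag{5.1}$$

Use the metric of Lemma 4.2, with $N$ facilities of cost $1/T$ and two classes. Their labels have sizes $N/T$ and $\sigma N/T$. Their weights are $\delta|D_1|=w_1=e^\gamma/2$ and $\delta|D_2|=w$. These weights may be approximated by rationals, since the final inequality is strict. Rejecting any part of $D_1$ has a prohibitive fixed cost, and rejecting any part of $D_2$ has fixed cost $uw$. This penalty is monotone and submodular.

Set $y_i=T/N$, assign each client to the facilities in its label, and set $z_{D_2}=1-\sigma$. Then $F_{LP}=1$, $C_{LP}=w_1+\sigma w$ and $P_{LP}=(1-\sigma)uw$.

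Write the number of open facilities as $aT$. Only bounded $a$ can be optimal. So as $N\to\infty$ and then $T\to\infty$, the integral optimum tends to

$$\min_{a\ge0}\Big\{a+w_1(1+2e^{-a})+w\min\{u,1+2e^{-a\sigma}\}\Big\}.$$

The sum of the first two terms has its unique minimum, $\gamma+\rho w_1$, at $a=\gamma$. Hence, as $w\to0$, the optimum is at least $\gamma+\rho w_1+w(u-o(1))$. By (5.1), this exceeds $\gamma F_{LP}+\rho(C_{LP}+P_{LP})$ for small $w$. □

Two questions remain open. First, we have not determined the best single approximation ratio of the FLPSP in general metrics. None of our lower bounds excludes $\alpha_*$, and Proposition 5.1 stops exactly at that value. Second, the connection factor 14 of our LMP algorithm is unlikely to be optimal. A $(1,2,2)$-approximation would settle the LMP factor for the service cost as a whole, in view of Theorem 4.2.
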